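# How Much of the Context Must Be Shared in Distributed Contextual Linear Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanna, Yang and Fragouli showed that, when the context distribution is known, memoryless agents can solve a contextual linear bandit with near-optimal regret by sending one reward bit each and no description of their contexts. A reward bit can nevertheless reveal the context. We determine how much must be revealed, measured by the mutual information between the contexts and everything the learner sees. In dimension $d$, regret $\epsilon T$ over $T$ rounds requires $\Omega(d^2\epsilon^{-2/3})$ bits whenever $\epsilon\le d^{-3/2}/320$, even with two actions, a known distribution and unlimited communication. A one-bit protocol matches this bound up to logarithmic factors. For long horizons, regret $\tilde O(d\sqrt T)$ therefore costs $\tilde\Theta(d^{4/3}T^{1/3})$ bits about the contexts in total, whereas earlier guarantees are linear in $T$. With polynomially many actions, the same rate is attained without knowing the distribution.

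## I. Introduction

In the memoryless distributed setting of Hanna, Yang and Fragouli [1], a central learner solves a contextual linear bandit through a stream of agents. Each agent sees a context, plays once, sends a message and leaves. The first result of [1] is that a learner who knows the context distribution needs only a one-bit quantization of each reward. The cost is counted there as zero bits per context, and the scheme is also proposed as a way to keep contexts private.

As a count of the bits spent on describing the context, zero cannot be improved. It does not measure what the learner finds out, because the reward depends on the context. In Example 1 below, the reward bit equals the context, and the learner recovers almost every context exactly. Other protocols might hide more, perhaps by using longer messages or more interaction. We therefore ask: *how many bits about the contexts must the learner acquire, over the whole horizon, to achieve a given regret?*

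We call the mutual information between the contexts and the learner's view the *leakage*. Our contributions are as follows.

**1.** Learning without revealing anything about the contexts is impossible. For $\epsilon\le d^{-3/2}/320$, every protocol with regret $\epsilon T$ has worst-case leakage $\Omega(d^2\epsilon^{-2/3})$. For long horizons, the regret $O(d\sqrt{T\log T})$ of [1] thus forces leakage $\Omega(d^{4/3}(T/\log T)^{1/3})$.

**2.** This bound is tight in both $d$ and $\epsilon$ up to logarithmic factors. For a known distribution and any number of actions, one bit per agent gives regret $O(\epsilon T)$ and leakage $\tilde O(d^2\epsilon^{-2/3})$, down to regret $\tilde O(d\sqrt T)$. The leakage of [1] can therefore be reduced from order $T$ to order $T^{1/3}$ with the same uplink and the same order of regret, and no further.

**3.** For an unknown distribution and $K$ actions, a polynomial-time one-bit protocol has leakage $\tilde O(\kappa^{1/3}d^2\epsilon^{-2/3}+d^5)$, where $\kappa=\min\{d,\ln 2K\}$. It needs no eigenvalue assumption. For polynomially many actions and small $\epsilon$, knowing the distribution saves at most logarithmic factors.

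**Related Work and Distinction.** The reduction of [1] was extended in [2] to unknown distributions, for a learner who observes the contexts. Work on communication-constrained bandits [3]–[6] counts transmitted bits and does not ask what they reveal. In remote contextual bandits [7], the decision-maker sees the contexts and the constraint is on the link that conveys actions. Our measure is that of the privacy funnel [8], applied to a whole interactive protocol. To our knowledge, its trade-off with regret in the model of [1] has not been studied.

The closest algorithms are those for locally private contextual linear bandits [9]–[12]. With privacy parameter $\alpha\le1$, regret $\tilde O(\mathrm{poly}(d)\sqrt T/\alpha)$ is achievable [11], [12], and local privacy bounds the leakage by $O(\alpha^2T)$. This gives leakage of order $\epsilon^{-2}$ for regret $\epsilon T$, as does stopping the protocol of [1] early. We show that the correct order is $\epsilon^{-2/3}$.

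The closest lower bounds control information about a parameter by the mutual information between a message and the *entire* sample [13]–[15]. In particular, Barnes and Özgür [13] bound Fisher information in this way. Here information about the reward is free. A message can then have positive Fisher information and zero leakage, so those inequalities do not apply. We prove an inequality that holds on average over the learner's posterior, using the cosine prior and integration by parts familiar from the van Trees inequality [16].

Our algorithms borrow several ideas. Representing a policy by its mean feature vector is the reduction of [1]. Centering a reward at an estimate before quantizing it was used in [3] to save bits. Elimination and optimal design are standard [17], [18]. Controlling mean absolute error, and grouping or weighting features by their norms, follow [10], [12].

**Paper organization.** Section II defines the problem and Section III gives the lower bound. Sections IV and V give the algorithms for known and unknown distributions. Complete proofs are in the appendices.

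## II. Notation and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $x_\pm=\max\{\pm x,0\}$. Information is measured in nats. The symbols $O,\Omega$ hide absolute constants, and $\tilde O,\tilde\Theta$ also hide powers of $\log(dT)$. Throughout, $d,T\ge2$.

**Contextual Linear Bandits.** The action set $\mathcal A$ is finite, with $K=|\mathcal A|\ge2$. At time $t$, a context $C_t=\{X_{t,a}\}_{a\in\mathcal A}$ with $X_{t,a}\in\mathbb R^d$ is drawn from a distribution $\mathcal P$, independently of the past. Given $C_t$ and the action $a_t$, the reward $r_t$ is drawn independently of the past from a fixed distribution with mean $\langle X_{t,a_t},\theta_\star\rangle$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a}\langle X_{t,a},\theta_\star\rangle-\langle X_{t,a_t},\theta_\star\rangle\Big).$$
A *policy* is a measurable map from contexts to actions. All results use the normalization of [1].

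**Assumption 1.** $\|X_{t,a}\|\le1$, $\|\theta_\star\|\le1$, and the reward of every action lies in $[0,1]$.

**Memoryless Distributed Protocols.** The learner's view after round $t$ is $H_t=(H_0,M_1,\dots,M_t)$. Here $H_0$ contains all of the learner's randomness, and $M_t$ is the message of agent $t$. The downlink is free, so agent $t$ may receive all of $H_{t-1}$. She chooses $a_t$ from $(H_{t-1},C_t)$ and then $M_t$ from $(H_{t-1},C_t,a_t,r_t)$, using private randomness that is independent across agents. Messages take values in an arbitrary standard Borel space.

**Leakage.** On a fixed instance, the leakage of a protocol is
$$L_T=I(C_1,\dots,C_T;H_T)=\sum_{t=1}^T I(C_t;M_t\mid H_{t-1}).\tag{1}$$
The equality follows from the chain rule, since $M_t$ is independent of the other contexts given $(H_{t-1},C_t)$.

**Example 1.** Let $\theta_\star$ be a unit vector, $X_{t,1}=0$ and $X_{t,2}=\xi_t\theta_\star$, where $\xi_t$ is a fair bit. A deterministic policy either plays action 2 when $\xi_t=1$, in which case $r_t=\xi_t$, or has expected regret $1/2$. Hence [1, Algorithm 1] with deterministic tie-breaking, which sends the reward, has $L_T\ge(T-2\mathbb ER_T)\ln2$.

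**Goal.** Find the smallest worst-case leakage among protocols that satisfy $\mathbb ER_T\le\epsilon T$ on every instance.

**Balanced and Sparse Samples.** For $x\in[0,1]$, the stochastic quantizer $\mathrm{SQ}_1(x)$ outputs a Bernoulli bit with mean $x$. Suppose the learner specifies a policy and a statistic $\psi(C,r)\in[-1,1]$. We use two ways to obtain a sample $Y$ with $\mathbb EY=\mathbb E\psi$.

- *Balanced.* One agent sends $M=\mathrm{SQ}_1((1+\psi)/2)$, and $Y=2M-1$.
- *Sparse.* One agent sends $M=\mathrm{SQ}_1(\psi_+)$, the next sends $M'=\mathrm{SQ}_1(\psi_-)$ computed from her own data, and $Y=M-M'$.

Both satisfy
$$\ln\mathbb Ee^{s(Y-\mathbb EY)}\le\sigma^2s^2.\tag{2}$$
For balanced samples this holds with $\sigma^2=1$ and all $s$, by Hoeffding's lemma. For sparse samples it holds with any $\sigma^2\ge\mathbb E|\psi|$ and $|s|\le1$, because $e^s-1-s\le s^2$ in that range.

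**Lemma 1.** *Suppose each round is declared, on the basis of $H_{t-1}$, to be silent, balanced, or part of a sparse sample. Let $N_1$ be the number of ones sent in sparse rounds. Then*
$$L_T\le\mathbb E\sum_{t\ \mathrm{balanced}}\big(\mathbb E[\psi_t\mid H_{t-1},C_t]\big)^2+\mathbb E[N_1]\ln T+2.\tag{3}$$

**Proof.** Each term of (1) is at most the expected divergence of the law of $M_t$ given $(H_{t-1},C_t)$ from any reference law determined by $H_{t-1}$. In balanced rounds, use $\mathrm{KL}(\mathrm{Ber}(\frac{1+x}2)\|\mathrm{Ber}(\frac12))\le x^2$. In sparse rounds, use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(\frac1T))\le x\ln T+2/T$. ∎

Our algorithms are described for an unlimited supply of agents and are cut off after round $T$. Cutting off can only decrease the regret and the right side of (3).

## III. A Lower Bound on the Leakage

We show that contexts must leak even if their distribution is known, the features of different actions are independent, and messages are arbitrarily long.

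**The Instance.** Let $k=d-1$, $0<p\le1/(4k)$ and $\delta=\sqrt{p/k}$. Let $Z=0$ with probability $1-p$, and otherwise let $Z$ be uniform on $\{-1,1\}^k$. For $v\in[-1,1]^k$, set
$$X_1=\frac{(1,0)}{\sqrt2},\qquad X_2=\frac{(1,Z/\sqrt k)}{\sqrt2},\qquad\theta_v=\frac{(1,\delta\sqrt k\,v)}{\sqrt2}.\tag{4}$$
Rewards are Bernoulli, with means $\frac12$ and $\frac12(1+\delta\langle Z,v\rangle)$. Since $\delta k\le\frac12$, Assumption 1 holds.

**Main Idea.** Only a fraction $p$ of the agents are informative, and their typical gap is $\Delta\approx\delta\sqrt k$. The following rough calculation explains the choice of parameters.

An informative agent can hide among the others, who must then send noise. Learning takes about $d^2/(p\Delta)^2$ rounds. Each round leaks about $p\Delta^2$, because the agent cannot cancel a mean reward that nobody knows yet. The total is $d^2/p$. Alternatively, informative agents can make themselves known, at a total cost of about $d^2/\Delta^2$. When $p=\Delta^2$ and the regret at stake per round is $p\Delta=\epsilon$, both totals equal $d^2\epsilon^{-2/3}$. The theorem shows that no protocol does better.

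**Theorem 1.** *Let $0<\epsilon\le d^{-3/2}/320$ and take $p=(40\epsilon)^{2/3}$ in (4). If a protocol has $\mathbb ER_T\le\epsilon T$ for every $v$, then for some $v$,*
$$L_T\ge10^{-9}\,d^2\epsilon^{-2/3}.$$

**Proof Outline.** We put a smooth prior on $v$ and track the posterior second moment $F_t$ of the score of the transcript. While $F_t\le k$, a Cramér–Rao inequality shows that the mean reward is still uncertain in almost every informative context. We use this to prove that any message increases $F_t$ in expectation by at most $O(\delta^2)$ times its leakage. Low regret requires $F_t$ to reach order $k$, so the leakage is $\Omega(k/\delta^2)=\Omega(k^2/p)$. The complete proof is in App. A. ∎

**Remark 1.** Averaging over the posterior is essential. Suppose an agent plays action 2 and sends $r$ if $Z_1\ge0$, and $1-r$ otherwise. At $v=0$, this bit has positive Fisher information about $v_1$ and is independent of the context.

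**Remark 2.** Definition (1) fixes $\theta_\star$. If $\theta_\star$ is instead drawn from the prior and left out of the conditioning, the lower bound decreases by only $O(d\log T)$; see App. A.

## IV. Optimal Leakage with Known Context Distribution

We now match Theorem 1 for every known distribution, using at most one bit per agent.

**Main Idea.** For a policy $\pi$ and a measurable weight $w(C)\in[-1,1]$, define
$$z(\pi,w)=\mathbb E[w(C)X_{\pi(C)}].$$
With $w=1$ and a greedy policy, this is the vector $X^\star(\theta)$ of [1].

Given an estimate $\hat\theta$, write $\Delta=\langle X_{\pi(C)},\theta_\star-\hat\theta\rangle$ for the prediction error. By Lemma 1, a balanced sample of the weighted residual leaks at most $\mathbb E\Delta^2$. With signed weights, $\tilde O(d^2/\epsilon^2)$ such samples ensure $\mathbb E|\Delta|\le\epsilon$. This suffices for the regret. However, the error may be large on rare contexts, leaving $\mathbb E\Delta^2$ as large as $\epsilon$.

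We therefore also take sparse samples with weights of small mean. At the cost of $\tilde O(d^2\epsilon^{-2/3})$ ones, they reduce the error on rare contexts to about $\epsilon^{1/3}$. Then $\mathbb E\Delta^2=O(\epsilon^{4/3})$, and the two kinds of samples leak the same amount.

**Algorithm Operation.** Let $D=d(d+\ln T)$. We use the following standard consequence of optimal design, proved in App. B.

**Lemma 2.** *Let $\mathcal Z\subset\mathbb R^d$ be a known bounded set, let $\vartheta\in\mathbb R^d$ be unknown, and let $0<\alpha\le\sigma^2\le1$. Suppose that for each $z\in\mathcal Z$ we can draw independent samples with mean $\langle z,\vartheta\rangle$ that satisfy (2) for $|s|\le1$. Then $O(D\sigma^2/\alpha^2)$ samples give an estimate $\hat\vartheta$ with $\sup_{z\in\mathcal Z}|\langle z,\hat\vartheta-\vartheta\rangle|\le\alpha$, with probability at least $1-T^{-2}$.*

When this inequality holds, we say that $\hat\vartheta$ is *within $\alpha$ of $\vartheta$ on $\mathcal Z$*.

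---

**Algorithm 1** (known distribution, target $\epsilon$)

Let $\Pi_0$ be the set of all policies, $\hat\theta_0=0$ and $\epsilon_\ell=2^{-\ell}$. For $\ell=1,\dots,\lceil\log_2(1/\epsilon)\rceil$:

1. Set $\mathcal Z_\ell=\{z(\pi,w):\pi\in\Pi_{\ell-1},\ |w|\le1\}$ and $\mathcal Z'_\ell=\{z(\pi,w):\pi\in\Pi_{\ell-1},\ |w|\le1,\ \mathbb E|w|\le\epsilon_\ell\}$.
2. Apply Lemma 2 to $\mathcal Z_\ell$, using balanced samples of $\psi=w\,(r-\langle X_{\pi(C)},\hat\theta_{\ell-1}\rangle)/2$, with $\sigma^2=1$ and $\alpha=\epsilon_\ell/4$. From the output $\hat\vartheta$, form $\theta'=\hat\theta_{\ell-1}+2\hat\vartheta$.
3. Apply Lemma 2 to $\mathcal Z'_\ell$, using sparse samples of $\psi=wr$, with $\sigma^2=\epsilon_\ell$ and $\alpha=\epsilon_\ell^{4/3}/2$. Call the output $\theta''$.
4. Choose $\hat\theta_\ell$ in the unit ball that is within $\epsilon_\ell/2$ of $\theta'$ on $\mathcal Z_\ell$ and within $\epsilon_\ell^{4/3}/2$ of $\theta''$ on $\mathcal Z'_\ell$. If there is none, take $\hat\theta_\ell=0$.
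5. Let $\Pi_\ell$ contain those $\pi\in\Pi_{\ell-1}$ for which $\langle z(\pi,1),\hat\theta_\ell\rangle$ is within $2\epsilon_\ell$ of its supremum over $\Pi_{\ell-1}$.

All remaining agents play a policy from the last set and send nothing.

---

**Theorem 2.** *For every known $\mathcal P$ and every $\epsilon\in[\sqrt{D/T},1]$, Algorithm 1 uses at most one bit per agent and satisfies*
$$\mathbb ER_T=O(\epsilon T),\qquad L_T=O(D\epsilon^{-2/3}\log T).$$

**Proof Outline.** We show that after phase $\ell$, every surviving policy has regret at most $4\epsilon_\ell$ per round and mean squared prediction error at most $3\epsilon_\ell^{4/3}$. Phase $\ell$ has $O(D\epsilon_\ell^{-2})$ rounds, so the two bounds follow from Lemma 1 and geometric sums. The complete proof is in App. B. ∎

Applying Theorem 2 with a constant fraction of $\epsilon$, and comparing with Theorem 1, gives the following.

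**Corollary 1.** *There is an absolute constant $c_0$ such that, for $c_0\sqrt{D/T}\le\epsilon\le d^{-3/2}/320$, the smallest worst-case leakage compatible with regret $\epsilon T$ under a known distribution is $\tilde\Theta(d^2\epsilon^{-2/3})$. At the lower end of this range, the regret is $\tilde O(d\sqrt T)$ and the leakage is $\tilde\Theta(d^{4/3}T^{1/3})$.*

**Operation Complexity.** Algorithm 1 optimizes over sets of policies, and we make no claim that it is efficient. The algorithm of the next section is.

**Privacy.** At near-optimal regret, the average agent reveals $\tilde O(d^{4/3}T^{-2/3})$ bits. This is an average guarantee and does not imply differential privacy: the few agents who send a one in a sparse round can reveal much more. The lower bound applies to any privacy notion that bounds (1), within the model of Section II, where agents share no secrets with one another.

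## V. Leakage with Unknown Context Distribution

When $\mathcal P$ is unknown, the vectors $z(\pi,w)$ are unavailable, and estimating them also leaks information. Estimating them to accuracy $\epsilon$ from plain samples could leak order $\epsilon^{-2}$ bits. We avoid this by estimating only a few of them, and only to *relative* accuracy.

**Main Idea.** The learner keeps a matrix $U$ that describes its uncertainty, so that $\|U^\top x\|$ is the width of the confidence interval for a feature $x$. If the mean width is large, then contexts of some width $\gamma$ account for a large share of it. Sparse samples find this width and a direction along which $U$ can be halved. The learner then measures the error of its estimate along that direction. It uses balanced samples if $\gamma$ is small, since the residuals then reveal little, and sparse samples if $\gamma$ is large, since few ones are then needed.

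**Algorithm Operation.** Let $c$ be a sufficiently large absolute constant, and put
$$\kappa=\min\{d,\ln 2K\},\qquad N=\lceil3d\ln T\rceil,\qquad\Gamma=\sqrt{cd\ln T},\qquad b=\sqrt{c\kappa\ln T}.$$
Write $\mathrm{Avg}(\psi;m,\rho)$ for the average of $\lceil c\ln T/(m\rho^2)\rceil$ sparse samples of $\psi$. The following subroutine takes nonempty sets of allowed actions $\mathcal S(C)\subseteq\mathcal A$ and an accuracy $\alpha$ that is a power of $1/2$.

---

**Subroutine** Fit$(\mathcal S,\alpha)$

*Design stage.* Set $U_0=I$. For $j=0,1,\dots$:

1. Agents play $\pi_j(C)\in\arg\max_{a\in\mathcal S(C)}\|U_j^\top X_a\|$. Write $y=U_j^\top X_{\pi_j(C)}$.
2. For $\gamma=1,\frac12,\dots,\alpha$, put $m=\alpha/\gamma$ and $\chi=\mathbf 1\{\gamma/2<\|y\|\le\gamma\}$, and compute $\mathrm{Avg}(s\chi;m,1)$ for $s=m,2m,4m,\dots,1$. Stop at the first pair $(\gamma,s)$ whose result is at least $2m$, and set $\gamma_j=\gamma$ and $m_j=m$. If there is no such pair, set $J=j$ and go to the measurement stage.
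3. Draw $\lceil c\ln T\rceil$ independent uniform vectors $\zeta\in\{-1,1\}^d$. For each, let $w=s\chi\operatorname{sign}\langle\zeta,y\rangle$, and estimate $z=\mathbb E[wy]$ by the vector $\hat z$ with coordinates $\gamma\,\mathrm{Avg}\big(wy_i/\gamma;\,m,\,1/(56d\sqrt N)\big)$. Let $(w_j,z_j,\hat z_j)$ be the triple with the largest $\|\hat z\|$.
4. If $\|\hat z_j\|<\alpha/(8\sqrt d)$ or $j=N-1$, abort and return $(0,I)$. Otherwise set $e_j=\hat z_j/\|\hat z_j\|$ and $U_{j+1}=U_j(I-\frac12e_je_j^\top)$.

*Measurement stage.* Set $\theta_0=0$ and $\bar\gamma=\min\{\alpha^{1/3},1/\Gamma\}$. For $j=0,\dots,J-1$:

5. Agents play $\pi_j$. Let $B_j=1+\gamma_j\Gamma$, and let $\psi$ be $w_j\,(r-\langle X_{\pi_j(C)},\theta_j\rangle)/B_j$, clipped to $[-1,1]$.
6. If $\gamma_j\le\bar\gamma$, use balanced samples and put $\sigma_j^2=1$. Otherwise use sparse samples and put $\sigma_j^2=6m_j$. Let $\bar Y_j$ be the average of $n_j=\lceil1024\,\sigma_j^2B_j^2d/\alpha^2\rceil$ samples of $\psi$.
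7. Set $\theta_{j+1}=\theta_j+U_je_j\,B_j\bar Y_j/\|\hat z_j\|$.

Return $(\theta_J,U_J)$.

**Algorithm 2** (unknown distribution, target $\epsilon$)

Set $\mathcal S_0(C)=\mathcal A$. For $\ell=1,\dots,\lceil\log_2(\sqrt\kappa/\epsilon)\rceil$, compute $(\hat\theta,U)=\mathrm{Fit}(\mathcal S_{\ell-1},2^{-\ell})$, put $\omega_\ell(C)=\max_{a\in\mathcal S_{\ell-1}(C)}\|U^\top X_a\|$, and set
$$\mathcal S_\ell(C)=\Big\{a\in\mathcal S_{\ell-1}(C):\langle X_a,\hat\theta\rangle\ge\max_{a'\in\mathcal S_{\ell-1}(C)}\langle X_{a'},\hat\theta\rangle-2b\,\omega_\ell(C)\Big\}.$$
All remaining agents play an action from the last set and send nothing.

---

**Theorem 3.** *Let $T\ge d^8$ and $\epsilon\in[d\sqrt{\kappa/T},1]$. For every $\mathcal P$, Algorithm 2 uses at most one bit per agent and satisfies*
$$\mathbb ER_T=\tilde O(\epsilon T),\qquad L_T=\tilde O(\kappa^{1/3}d^2\epsilon^{-2/3}+d^5).$$
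*In particular, for $T\ge d^{11}$ it attains regret $\tilde O(d\sqrt{\kappa T})$ with leakage $\tilde O(d^{4/3}T^{1/3})$.*

**Proof Outline.** A determinant argument shows that the design stage ends in fewer than $N$ steps. The design does not depend on the noise in the measurement stage. This lets us prove that the normalized error $U_j^{-1}(\theta_\star-\theta_j)$ keeps Gaussian-type tails in every fixed direction. These tails give both the confidence intervals and the bound on the leakage of balanced samples. The complete proof is in App. C. ∎

**Algorithm Complexity.** An agent computes $\mathcal S_\ell(C)$ from the $\ell$ pairs $(\hat\theta,U)$ returned so far. Each round therefore takes $O(Kd^2\log T)$ arithmetic operations, and the downlink carries $O(d^2\log T)$ real numbers.

**Remark 3.** If $K$ is polynomial in $T$ and $\epsilon\le d^{-9/2}$, Theorem 3 matches Theorem 1 up to logarithmic factors. For exponentially many actions and an unknown distribution, a gap of at most $d^{1/3}$ remains in the leading term. We also do not determine the sharp dependence on $d$ when $\epsilon$ is much larger than $d^{-3/2}$.

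## Appendix A. Proofs for Section III: A Lower Bound on the Leakage

We use two elementary facts. If $\zeta$ is a uniform sign vector, then $\mathbb E\langle u,\zeta\rangle^4\le3\|u\|^4$. By Hölder's inequality, for any real random variable $W$,
$$\mathbb EW^4\le3(\mathbb EW^2)^2\quad\Longrightarrow\quad\mathbb E|W|\ge\sqrt{\mathbb EW^2/3}.\tag{5}$$

### A. The Law of One Message

We identify the context with $Z$, and write $\mathbb E_Z$ for expectation over $Z$ alone. Fix the history $H_{t-1}$. Given $Z=z$, the agent's private randomness determines her action $a$ and the messages $m_0,m_1$ she would send on rewards 0 and 1. Under $\theta_v$, her message has law $A_z+\delta\langle z,v\rangle B_z$, where
$$A_z=\tfrac12\big[\mathbb P(m_1\in\cdot)+\mathbb P(m_0\in\cdot)\big],\qquad B_z=\tfrac12\big[\mathbb P(a=2,m_1\in\cdot)-\mathbb P(a=2,m_0\in\cdot)\big].$$
The signed measure $B_z$ has total mass zero, and $|B_z|\le A_z$.

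Let $\nu=\mathbb E_ZA_Z$, and let $f(m,z)$ and $g(m,z)$ be the densities of $A_z$ and $B_z$ with respect to $\nu$. Choose versions, jointly measurable with the history, such that $|g|\le f$ and $\mathbb E_Zf(m,Z)=1$ for every $m$. Define
$$q_v(m,z)=f(m,z)+\delta g(m,z)\langle z,v\rangle,\qquad\beta(m)=\mathbb E_Z[g(m,Z)Z],$$
$$\bar q_v(m)=\mathbb E_Zq_v(m,Z)=1+\delta\langle\beta(m),v\rangle.$$
Since $\delta k\le\frac12$, we have $f/2\le q_v\le3f/2$ and $\frac12\le\bar q_v\le\frac32$. Also, $\int\beta\,d\nu=0$.

The leakage of this round under $\theta_v$ is $\int\mathcal I_v\,d\nu$, where $\mathcal I_v(m)=\mathbb E_Z[q_v\ln(q_v/\bar q_v)]$. The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives
$$\mathcal I_v(m)\ge\mathbb E_Z\big(\sqrt{q_v}-\sqrt{\bar q_v}\big)^2.\tag{6}$$

**Lemma 3.** *Let $\mu$ be a continuously differentiable probability density on $[-1,1]^k$ that is positive in the interior and vanishes on the boundary. Suppose that $J=\int\nabla\mu\nabla\mu^\top/\mu$ has trace at most $11k$. Then, for every $m$,*
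$$\|\beta(m)\|^2\le5000\int\mathcal I_v(m)\,\mu(v)\,dv.$$

**Proof.** Fix $m$ and a unit vector $u$, and write $\mathcal I=\int\mathcal I_v(m)\mu(v)\,dv$. We split $\langle u,\beta\rangle=\mathbb E_Z[g\langle u,Z\rangle]$ according to whether $f>12$.

*Contexts with $f>12$.* Here $q_v\ge f/2\ge4\bar q_v$, so $(\sqrt{q_v}-\sqrt{\bar q_v})^2\ge q_v/4\ge f/8$. By (6),
$$\mathbb E_Z[f\mathbf 1_{f>12}]\le\min\{1,8\mathcal I_v\}.$$
The variable $\langle u,Z\rangle$ is 1-subgaussian, so $\mathbb E_Ze^{\langle u,Z\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality for the density $q_v/\bar q_v$ gives
$$\tfrac14\mathbb E_Z[q_v\langle u,Z\rangle^2]\le\mathcal I_v+\bar q_v\ln\sqrt2.$$
Hence $\mathbb E_Z[f\langle u,Z\rangle^2]\le8\mathcal I_v+5$. By Cauchy–Schwarz and $|g|\le f$,
$$\big(\mathbb E_Z[g\langle u,Z\rangle\mathbf 1_{f>12}]\big)^2\le\min\{1,8\mathcal I_v\}(8\mathcal I_v+5)\le48\,\mathcal I_v.\tag{7}$$
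The left side does not depend on $v$, so it is also at most $48\,\mathcal I$.

*Contexts with $f\le12$.* Here $(\sqrt{q_v}+\sqrt{\bar q_v})^2\le(\sqrt{18}+\sqrt{3/2})^2\le30$, so (6) gives
$$\mathbb E_Z[(q_v-\bar q_v)^2\mathbf 1_{f\le12}]\le30\,\mathcal I_v.$$
Put $f_0=f(m,0)=q_v(m,0)$, which does not depend on $v$. Since $f_0\le1/(1-p)\le12$, the last expectation includes the term $(1-p)(f_0-\bar q_v)^2$. Let $Q=\{Z\ne0,\ f\le12\}$. As $p\le1-p$,
$$\mathbb E_Z[(q_v-f_0)^2\mathbf 1_Q]\le2\mathbb E_Z[(q_v-\bar q_v)^2\mathbf 1_Q]+2p(f_0-\bar q_v)^2\le60\,\mathcal I_v.$$
Let $\Sigma$ be the covariance matrix of $\mu$. For fixed $z$, the $\mu$-average of $(q_v-f_0)^2$ is at least the variance of $q_v$, which is $\delta^2g^2z^\top\Sigma z$. Therefore
$$\delta^2\,\mathbb E_Z[g^2\,Z^\top\Sigma Z\,\mathbf 1_Q]\le60\,\mathcal I.\tag{8}$$

Let $\bar v$ be the mean of $\mu$. For a sign vector $z$, integration by parts gives $\int\langle z,v-\bar v\rangle\langle z,\nabla\mu\rangle\,dv=-k$. By Cauchy–Schwarz, $k^2\le(z^\top\Sigma z)(z^\top Jz)$. Thus
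$$\mathbb E_Z\Big[\frac{\langle u,Z\rangle^2}{Z^\top\Sigma Z}\mathbf 1_{Z\ne0}\Big]\le\frac p{k^2}\,\mathbb E[\langle u,\zeta\rangle^2\,\zeta^\top J\zeta]\le\frac{3p\operatorname{tr}J}{k^2}\le33\,\delta^2.\tag{9}$$
The middle step diagonalizes $J$ and uses $\mathbb E[\langle u,\zeta\rangle^2\langle u',\zeta\rangle^2]\le3$ for unit $u'$. By (8), (9) and Cauchy–Schwarz,
$$\big(\mathbb E_Z[g\langle u,Z\rangle\mathbf 1_Q]\big)^2\le1980\,\mathcal I.$$
The context $Z=0$ contributes nothing to $\beta$. Together with (7), this gives $\langle u,\beta\rangle^2\le(\sqrt{48}+\sqrt{1980})^2\,\mathcal I\le5000\,\mathcal I$. ∎

### B. Proof of Theorem 1

The condition on $\epsilon$ gives $p\le1/(4d)$, so (4) is a valid instance. Draw $V$ from the density $\mu_0(v)=\prod_i\cos^2(\pi v_i/2)$ on $[-1,1]^k$, and let $L$ be the average of $L_T$ over $V$. We may assume $L<\infty$.

Let $\beta_s$ be the vector $\beta(M_s)$ in round $s$. The posterior density given $H_t$ is $\mu_t=\mu_0\Lambda_t$, where $\Lambda_t(v)$ is proportional to $\prod_{s\le t}(1+\delta\langle\beta_s,v\rangle)$. The function $\Lambda_t$ is smooth and positive on the closed cube. Define
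$$S_t(v)=\nabla\ln\Lambda_t(v)=\sum_{s\le t}\frac{\delta\beta_s}{1+\delta\langle\beta_s,v\rangle},\qquad F_t=\mathbb E\big[\|S_t(V)\|^2\,\big|\,H_t\big].$$

*Step 1: the Fisher information of the posterior.* Let $h_i=\partial_i\ln\mu_0=-\pi\tan(\pi v_i/2)$. Direct differentiation gives $\partial_i^2\mu_0=\frac12(h_i^2-\pi^2)\mu_0$, and $\partial_i\mu_0$ vanishes at $v_i=\pm1$. Integrating by parts,
$$2\int h_iS_{t,i}\,\mu_t=2\int\partial_i\mu_0\,\partial_i\Lambda_t=\int(\pi^2-h_i^2)\,\mu_t.$$
Hence $\int(h_i+S_{t,i})^2\mu_t=\pi^2+\int S_{t,i}^2\,\mu_t$. The matrix $J$ of $\mu_t$ therefore has trace $\pi^2k+F_t$, and Lemma 3 applies to $\mu_t$ whenever $F_t\le k$.

*Step 2: the growth of $F_t$.* Given $(H_{t-1},V)$, the increment $S_t(V)-S_{t-1}(V)$ has mean $\delta\int\beta\,d\nu=0$. Its second moment is
$$\delta^2\int\frac{\|\beta\|^2}{\bar q_V}\,d\nu\le2\delta^2\int\|\beta\|^2d\nu.$$
On the event $\{F_{t-1}\le k\}$, Lemma 3 therefore gives
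$$\mathbb E[F_t-F_{t-1}\mid H_{t-1}]\le10^4\delta^2\iint\mathcal I_v(m)\,\mu_{t-1}(v)\,dv\,d\nu(m).$$
The double integral is nonnegative, and its expectation is $I(C_t;M_t\mid H_{t-1},V)$. Let $\tau$ be the first $t$ with $F_t>k$. Summing over rounds and using (1) and $F_0=0$, we obtain
$$\mathbb EF_{t\wedge\tau}\le10^4\delta^2L\qquad\text{for all }t\le T.\tag{10}$$

*Step 3: the posterior mean.* Let $\bar V_t=\mathbb E[V\mid H_t]$. Define $\phi$ on $(-1,1)$ by
$$\phi(x)\cos^2(\pi x/2)=\int_x^1s\cos^2(\pi s/2)\,ds.$$
The integral is unchanged when $x$ is replaced by $|x|$, and the cosine decreases on $[0,1]$. Hence $0\le\phi\le\frac12$. Since $v_i\mu_0=-\partial_i(\phi(v_i)\mu_0)$, integration by parts gives
$$\bar V_{t,i}=\mathbb E[\phi(V_i)S_{t,i}(V)\mid H_t].$$
Thus $\|\bar V_t\|^2\le F_t$. If $\tau\le t$, we also have $\|\bar V_t\|^2\le k<F_\tau$. In both cases $\|\bar V_t\|^2\le F_{t\wedge\tau}$, so (10) gives
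$$\mathbb E\|\bar V_t\|^2\le10^4\delta^2L.\tag{11}$$

*Step 4: the regret.* Condition on $Z_t\ne0$ and put $W=\langle Z_t,V\rangle$. The regret of round $t$ is $\frac\delta2(W_+-W\mathbf 1_{a_t=2})$. The prior satisfies
$$\mathbb EV_i^2=\frac13-\frac2{\pi^2}\ge\frac18,\qquad\mathbb EV_i^4=\frac15-\frac4{\pi^2}+\frac{24}{\pi^4}\le3(\mathbb EV_i^2)^2.$$
So $W$ is symmetric and (5) applies, giving $\mathbb EW_+\ge\frac12\sqrt{k/24}\ge\sqrt k/10$.

Given $H_{t-1}$, the pair $(Z_t,a_t)$ is independent of $V$. By (11),
$$\mathbb E[W\mathbf 1_{a_t=2}]\le\mathbb E|\langle Z_t,\bar V_{t-1}\rangle|\le\big(\mathbb E\|\bar V_{t-1}\|^2\big)^{1/2}\le100\,\delta\sqrt L.$$
Removing the conditioning and averaging over rounds,
$$\epsilon\ge\frac{p\delta}2\Big(\frac{\sqrt k}{10}-100\,\delta\sqrt L\Big)=\frac{p^{3/2}}{20}\Big(1-\frac{1000\sqrt{pL}}k\Big)=2\epsilon\Big(1-\frac{1000\sqrt{pL}}k\Big).$$
Therefore $L\ge k^2/(4\cdot10^6p)$. Since $k\ge d/2$ and $p\le12\,\epsilon^{2/3}$, the theorem follows. ∎

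### C. Proof of Remark 2

Write $\mathbf C=(C_1,\dots,C_T)$. By the chain rule,
$$L=I(\mathbf C;H_T\mid V)\le I(\mathbf C;H_T)+I(V;\mathbf C,H_T).$$
We bound the last term by the covering argument of [19]. Let $P_v$ be the joint law of all contexts, random seeds and rewards, and let $\bar P$ be the uniform mixture of these laws over the grid of spacing $1/T$ in the cube. For the grid point $v'$ nearest to $v$, the mean rewards differ by at most $1/(4T)$ and lie in $[\frac14,\frac34]$. So $\mathrm{KL}(P_v\|P_{v'})\le1$, and
$$I(V;\mathbf C,H_T)\le\sup_v\mathrm{KL}(P_v\|\bar P)\le k\ln(2T+1)+1.\qquad∎$$

## Appendix B. Proofs for Section IV: Known Context Distribution

### A. Proof of Lemma 2

We work in the span of $\mathcal Z$; the case $\mathcal Z=\{0\}$ is trivial. The Kiefer–Wolfowitz theorem [17, Thm. 21.1] gives a probability distribution $\lambda$ on at most $d(d+1)/2$ points of the closure of $\mathcal Z$ such that $z^\top G^{-1}z\le d$ on $\mathcal Z$, where $G=\sum_z\lambda(z)zz^\top$. After a small perturbation, the points lie in $\mathcal Z$ and the bound holds with $2d$.

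Let $n=\lceil64D\sigma^2/\alpha^2\rceil$, and sample each support point $\lceil n\lambda(z)\rceil$ times. This uses at most $n+d^2=O(n)$ samples. Let $z_i$ be the sampled points, $\xi_i$ the noise terms, $A=\sum_iz_iz_i^\top$, and $\hat\vartheta$ the least-squares estimate. Put $h=\sqrt{2d/n}$ and $W=A^{-1/2}\sum_iz_i\xi_i$. For all $z\in\mathcal Z$,
$$\|A^{-1/2}z\|\le h\qquad\text{and}\qquad|\langle z,\hat\vartheta-\vartheta\rangle|\le h\|W\|.$$

For a unit vector $u$, we can write $\langle u,W\rangle=\sum_ic_i\xi_i$ with $\sum_ic_i^2=1$ and $|c_i|\le h$. Take $s=\alpha/(4h\sigma^2)$, so that $|sc_i|\le1$. By (2) and Markov's inequality,
$$\mathbb P\Big(\langle u,W\rangle>\frac\alpha{2h}\Big)\le\exp\Big(-\frac{\alpha^2}{16h^2\sigma^2}\Big)\le e^{-2d}\,T^{-2}.$$
A union bound over a $\frac12$-net of the sphere, of size at most $5^d$, gives $\|W\|\le\alpha/h$ with probability at least $1-T^{-2}$. ∎

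### B. Proof of Theorem 2

The samples in Step 2 have mean $\langle z(\pi,w),(\theta_\star-\hat\theta_{\ell-1})/2\rangle$, and those in Step 3 have mean $\langle z(\pi,w),\theta_\star\rangle$. Both statistics lie in $[-1,1]$, so Lemma 2 applies. Step 2 takes $O(D\epsilon_\ell^{-2})$ rounds. Step 3 takes $O(D\epsilon_\ell^{-5/3})$ rounds and produces $O(D\epsilon_\ell^{-2/3})$ ones in expectation.

Suppose that all applications of Lemma 2 through phase $\ell$ succeed. Then $\theta_\star$ is feasible in Step 4. Hence $\hat\theta_\ell$ is within $\epsilon_\ell$ of $\theta_\star$ on $\mathcal Z_\ell$, and within $\epsilon_\ell^{4/3}$ of $\theta_\star$ on $\mathcal Z'_\ell$.

Fix $\pi\in\Pi_{\ell-1}$ and put $\Delta=\langle X_{\pi(C)},\theta_\star-\hat\theta_\ell\rangle$, so that $|\Delta|\le2$. The weight $w=\operatorname{sign}\Delta$ gives
$$\mathbb E|\Delta|\le\epsilon_\ell.\tag{12}$$

Let $E$ be the event $\{|\Delta|>\epsilon_\ell^{1/3}\}$. Suppose $\mathbb P(E)\ge\epsilon_\ell$. Then the weight $w=\epsilon_\ell\mathbf 1_E\operatorname{sign}(\Delta)/\mathbb P(E)$ is admissible for $\mathcal Z'_\ell$ and has $\mathbb E[w\Delta]>\epsilon_\ell^{4/3}$, a contradiction. So $\mathbb P(E)<\epsilon_\ell$. The weight $w=\mathbf 1_E\operatorname{sign}\Delta$ is therefore admissible, and $\mathbb E[|\Delta|\mathbf 1_E]\le\epsilon_\ell^{4/3}$. It follows that
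$$\mathbb E\Delta^2\le\epsilon_\ell^{1/3}\,\mathbb E|\Delta|+2\,\mathbb E[|\Delta|\mathbf 1_E]\le3\epsilon_\ell^{4/3}.\tag{13}$$

By (12), the value of every policy in $\Pi_{\ell-1}$ is estimated to within $\epsilon_\ell$. By induction, an optimal policy survives Step 5, and each policy in $\Pi_\ell$ has regret at most $4\epsilon_\ell$ per round. Bound (13) holds on $\Pi_\ell$ because $\Pi_\ell\subseteq\Pi_{\ell-1}$. Both conclusions hold trivially for $\ell=0$.

Thus, if no earlier application has failed, phase $\ell$ has expected regret $O(D/\epsilon_\ell)$. Its contribution to (3) is at most
$$O(D\epsilon_\ell^{-2})\cdot3\epsilon_{\ell-1}^{4/3}+O(D\epsilon_\ell^{-2/3})\ln T=O(D\epsilon_\ell^{-2/3}\log T).$$
The silent rounds add regret at most $4\epsilon T$.

A failure has probability $O(T^{-2}\log T)$. The rounds after it add at most $T$ to the regret and at most $T\ln T$ to (3), which is $O(1)$ in expectation. The last $\epsilon_\ell$ exceeds $\epsilon/2$, so summing over phases gives
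$$\mathbb ER_T=O(D/\epsilon+\epsilon T)=O(\epsilon T),\qquad L_T=O(D\epsilon^{-2/3}\log T).\qquad∎$$

## Appendix C. Proofs for Section V: Unknown Context Distribution

### A. Analysis of the Subroutine

**Lemma 4.** *Let $T\ge d^8$ and $\alpha\ge T^{-1/2}$. For any $\mathcal S$, the subroutine $\mathrm{Fit}(\mathcal S,\alpha)$ always uses $\tilde O(d^2\alpha^{-2}+d^5\alpha^{-1})$ rounds, and it contributes $\tilde O(d^2\alpha^{-2/3}+d^5)$ to (3). Its output $(\hat\theta,U)$ satisfies:*

*(i) $\mathbb E\max_{a\in\mathcal S(C)}\|U^\top X_a\|=O(\alpha\log T)$ for an independent context $C\sim\mathcal P$.*

*(ii) For each fixed context, with probability at least $1-3T^{-2}$, we have $|\langle X_a,\hat\theta-\theta_\star\rangle|\le b\|U^\top X_a\|$ for all $a$.*

**Proof.** Note that $\|U_j\|\le1$ for all $j$, so $\|y\|\le1$.

*Step 1: accuracy of the design stage.* Suppose $\mathbb E|\psi|\le6m$ and $\rho\le1$. Using (2) with parameter $\pm\rho/12$,
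$$\mathbb P\big(|\mathrm{Avg}(\psi;m,\rho)-\mathbb E\psi|>\rho m\big)\le2T^{-c/24}.\tag{14}$$
Such an average produces $O(\rho^{-2}\log T)$ ones in expectation. Assume for now that every average with $\mathbb E|\psi|\le6m$ is accurate in the sense of (14).

Consider line 2 for a fixed $\gamma$. The first mean $\mathbb E[s\chi]$ is at most $m$. A result below $2m$ shows that the current mean is below $3m$, so the next mean is below $6m$. Hence every tested mean is at most $6m$, and an accepted pair has $m\le\mathbb E[s\chi]\le6m$. If no pair is accepted, then $\mathbb E\chi\le3\alpha/\gamma$ for every $\gamma$, and
$$\mathbb E\|y\|\le\frac\alpha2+3\alpha\big(1+\log_2(1/\alpha)\big).\tag{15}$$

For an accepted pair, let $\Phi=\mathbb E[s\chi\|y\|]$, so that $\Phi\ge\alpha/2$. For a sign vector $\zeta$, the vector $z$ in line 3 satisfies
$$\langle\zeta,z\rangle=\mathbb E_C\big[s\chi|\langle\zeta,y\rangle|\big].$$
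Over the choice of $\zeta$, this nonnegative variable has mean at least $\Phi/\sqrt3$ by (5), and second moment at most $\Phi^2$ by Minkowski's inequality. By the Paley–Zygmund inequality, with probability at least $1/12$ it is at least $\Phi/(2\sqrt3)\ge\alpha/7$. In that case $\|z\|\ge\alpha/(7\sqrt d)$.

Let $\mathcal G$ be the event that all these averages are accurate and that every execution of line 3 draws at least one such $\zeta$. There are $O(N(\log^2T+cd\log T))$ averages and at most $N$ executions, so $\mathbb P(\mathcal G)\ge1-T^{-2}$ for large $c$.

On $\mathcal G$, every estimate in line 3 has $\|\hat z-z\|\le\alpha/(56\sqrt{dN})$. Therefore
$$\|\hat z_j\|\ge\frac\alpha{8\sqrt d},\qquad\|\hat z_j-z_j\|\le\frac{\|\hat z_j\|}{7\sqrt N},\qquad\mathbb E|w_j|\le6m_j.\tag{16}$$

*Step 2: there is no abort on $\mathcal G$.* The first abort condition is excluded by (16). Suppose line 4 is reached with $j=N-1$, and define $e_{N-1}$ and $U_N$ by the formulas in that line. Put $W_j=(U_jU_j^\top)^{-1}$. Since $U_{j+1}^{-1}=(I+e_je_j^\top)U_j^{-1}$,
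$$\det W_{j+1}=4\det W_j,\qquad\operatorname{tr}W_{j+1}=\operatorname{tr}W_j+3\|U_j^{-\top}e_j\|^2.$$
The vector $U_j^{-\top}z_j=\mathbb E[w_jX_{\pi_j(C)}]$ has norm at most 1. By (16),
$$\|U_j^{-\top}e_j\|\le\frac{8\sqrt d}\alpha+\frac{\sqrt{\operatorname{tr}W_j}}{7\sqrt N}.$$
Hence $\operatorname{tr}W_{j+1}\le(1+1/N)\operatorname{tr}W_j+384\,dT$, which gives $\operatorname{tr}W_N\le1100\,NdT$. By the AM–GM inequality, $4^N=\det W_N\le(1100NT)^d$. As $3d\ln T\le N\le6T$, this implies $T^4\le6600\,T^2$, which is false for $T\ge2^8$.

So on $\mathcal G$ the design stage ends in line 2. Claim (i) follows from (15), since the complement of $\mathcal G$ contributes at most $T^{-2}$.

*Step 3: the measurement stage.* Condition on a design in $\mathcal G$. Let
$$u_j=U_j^{-1}(\theta_\star-\theta_j),\qquad\mathcal E_j=\{\|u_i\|\le\Gamma\text{ for all }i<j\}.$$
The residual in line 5 equals $(r-\langle X_{\pi_j(C)},\theta_\star\rangle)+\langle y,u_j\rangle$. On $\mathcal E_{j+1}$, its absolute value is at most $B_j$ whenever $w_j\ne0$. There is then no clipping, and $B_j\bar Y_j$ has conditional mean $\langle z_j,u_j\rangle$.

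Line 7 can be rewritten as
$$u_{j+1}=(I-e_je_j^\top)u_j+e_j\big(\langle\eta_j,u_j\rangle+\xi_j\big),\tag{17}$$
where
$$\eta_j=\frac{2(\hat z_j-z_j)}{\|\hat z_j\|},\qquad\xi_j=\frac{2(\langle z_j,u_j\rangle-B_j\bar Y_j)}{\|\hat z_j\|}.$$
By (16), $(1+N)\|\eta_j\|^2\le\frac12$.

On $\mathcal E_{j+1}$, the variable $\xi_j$ is conditionally a sum of $n_j$ independent centered samples, each multiplied by a coefficient of size at most $16B_j\sqrt d/(n_j\alpha)$. In the sparse case this coefficient is at most $\gamma_j/(384B_j\sqrt d)\le1/\Gamma$. So in both cases (2) and the choice of $n_j$ give
$$\mathbb E[e^{x\xi_j}\mid\text{past}]\le e^{x^2/4}\qquad\text{for }|x|\le\Gamma,\text{ on }\mathcal E_{j+1}.\tag{18}$$

Let $v_j=(1+1/N)^j$, which is at most 3. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}e^{\langle\lambda,u_j\rangle}\big]\le2e^{v_j\|\lambda\|^2/2}\qquad\text{whenever }v_j\|\lambda\|^2\le\Gamma^2.\tag{19}$$
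For $j=0$, this holds because $\|u_0\|\le1$ and $e^x\le2e^{x^2/2}$.

For the inductive step, suppose $v_{j+1}\|\lambda\|^2\le\Gamma^2$. Write $\lambda=\lambda_\perp+xe_j$ with $\lambda_\perp\perp e_j$, and put $\lambda'=\lambda_\perp+x\eta_j$. By (17), $\langle\lambda,u_{j+1}\rangle=\langle\lambda',u_j\rangle+x\xi_j$. Moreover,
$$\|\lambda'\|^2\le(1+1/N)\|\lambda_\perp\|^2+(1+N)\|\eta_j\|^2x^2,$$
so $v_j\|\lambda'\|^2+x^2/2\le v_{j+1}\|\lambda\|^2$. Applying (18), and then the inductive hypothesis to $\lambda'$, proves (19).

For a unit vector $h$ and $0\le x\le\Gamma$, take $\lambda=\pm xh/3$ and then $\lambda=\pm h$ in (19). This gives
$$\mathbb P\big(\mathcal E_j,\ |\langle h,u_j\rangle|>x\big)\le4e^{-x^2/6},\qquad\mathbb E\big[\mathbf 1_{\mathcal E_j}\langle h,u_j\rangle^2\big]\le4e^{3/2}.\tag{20}$$
Applying the first bound to each coordinate with $x=\Gamma/\sqrt d$ shows that
$$\mathbb P(\mathcal E_{J+1}^c)\le4d(N+1)T^{-c/6}\le T^{-2}.$$

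Now $\langle X_a,\theta_\star-\theta_J\rangle=\langle U_J^\top X_a,u_J\rangle$. If $\kappa=d$, then $b=\Gamma$, and the inequalities in (ii) hold on $\mathcal E_{J+1}$ by Cauchy–Schwarz. If $\kappa=\ln2K$, then (20) bounds the probability that $\mathcal E_{J+1}$ holds and one of them fails by $4Ke^{-b^2/6}\le T^{-2}$. This proves (ii).

*Step 4: rounds and leakage.* The design stage computes $\tilde O(d^2)$ averages, each with $\rho^{-2}=\tilde O(d^3)$ and $m\ge\alpha$. It therefore takes $\tilde O(d^5/\alpha)$ rounds. Until $\mathcal G$ fails, it produces $\tilde O(d^5)$ ones in expectation.

In a balanced measurement, $B_j\le2$, so $n_j=O(d/\alpha^2)$. Given the design, each new context is independent of $u_j$. By (16) and (20), on $\mathcal E_{j+1}$ each round contributes to (3) at most
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}w_j^2\langle y,u_j\rangle^2\big]=O(m_j\gamma_j^2)=O(\alpha\gamma_j)=O(\alpha^{4/3}).$$
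The whole measurement thus contributes $O(d\alpha^{-2/3})$.

In a sparse measurement, $\gamma_j>\bar\gamma$, so $(B_j/\gamma_j)^2\le4/\bar\gamma^2\le4(\alpha^{-2/3}+\Gamma^2)$. The expected number of ones is at most
$$6m_jn_j=O(dB_j^2/\gamma_j^2)=\tilde O(d\alpha^{-2/3}+d^2).$$
Since $m_j\ge\alpha$, we also have $n_j=\tilde O(d\alpha^{-5/3}+d^2/\alpha)$.

There are at most $N=\tilde O(d)$ measurements. Rounds after a failure of $\mathcal G$ or $\mathcal E_{J+1}$ contribute at most $2T^{-2}\cdot T\ln T$ to (3). Summing these terms proves the lemma. ∎

### B. Proof of Theorem 3

Write $\alpha_\ell=2^{-\ell}$. The last $\alpha_\ell$ lies in $(\epsilon/(2\sqrt\kappa),\epsilon/\sqrt\kappa]$, so it is at least $T^{-1/2}$. Lemma 4 therefore applies to every call, conditionally on the earlier ones. Summing the contributions to (3) gives
$$L_T=\tilde O\big(d^2(\epsilon/\sqrt\kappa)^{-2/3}+d^5\big),$$
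which is the claimed leakage.

For the regret, let $C$ be an independent context. With probability at least $1-3\ell T^{-2}$, the inequalities of Lemma 4(ii) hold for $C$ in each of the first $\ell$ calls. On that event, an optimal action for $C$ is never removed, and every action in $\mathcal S_\ell(C)$ has gap at most $4b\,\omega_\ell(C)$. By Lemma 4(i), the largest gap in $\mathcal S_\ell(C)$ has expectation $\tilde O(\sqrt\kappa\,\alpha_\ell)$. The same bound is trivial for $\ell=0$.

Call $\ell$ plays only actions from $\mathcal S_{\ell-1}$, on fresh contexts, and its length has the deterministic bound of Lemma 4. The silent rounds play actions from the last set. Hence
$$\mathbb ER_T=\sum_\ell\tilde O\Big(\sqrt\kappa\,\alpha_\ell\Big(\frac{d^2}{\alpha_\ell^2}+\frac{d^5}{\alpha_\ell}\Big)\Big)+\tilde O(\epsilon T)=\tilde O\Big(\frac{\kappa d^2}\epsilon+\sqrt\kappa\,d^5+\epsilon T\Big).$$
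Since $\epsilon\ge d\sqrt{\kappa/T}$ and $T\ge d^8$, each of the first two terms is at most $\epsilon T$.

Finally, at $\epsilon=d\sqrt{\kappa/T}$ the leading term of the leakage equals $d^{4/3}T^{1/3}$. This is at least $d^5$ when $T\ge d^{11}$. ∎
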